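# A Sharp Step-Size Threshold for Bootstrap Policy Iteration with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap policy iteration searches for a mean square stabilizing gain of a continuous-time linear system with multiplicative noise. It alternates one policy improvement with one reduction of an artificial damping, where the reduction is a fraction $\eta\in(0,1)$ of a certified stability margin. This paper determines for which $\eta$ the search must end. We prove that it ends on every mean square stabilizable system with fewer inputs than states if and only if $\eta\le 1/2$. Within this class, every $\eta<1$ suffices when there is a single input or when the noise does not depend on the input. For each $\eta>1/2$, we construct a stabilizable system on which the iteration runs forever and never produces a stabilizing gain. For a published variant of the step rule, the same results hold without the restriction on the number of inputs.

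## I. Introduction

Policy iteration (PI) is a basic tool of reinforcement learning for linear quadratic control, but it needs a stabilizing gain to start [1]. One remedy is to damp the plant artificially until the zero gain is stabilizing, and then to remove the damping gradually [2]–[4]. Chen, Xu and Wang [5] developed this idea for Itô systems with state- and control-dependent noise. Phase I of their bootstrap policy iteration (B-PI) makes a single policy improvement. It then reduces the damping by a fraction $\eta$ of the margin certified by the current value matrix.

Every $\eta\in(0,1)$ keeps the damped system stable. This does not imply that the damping is ever removed, because the certified margin shrinks as the value matrix grows. Finite termination is asserted for all $\eta\in(0,1)$ in [5, Theorem 2]. However, the proof bounds the value matrices by their maximum up to the stopping index, which presupposes that this index is finite. The later work [6] studies nearly the same iteration and takes boundedness as a hypothesis [6, Proposition 2]. The termination results in [4] and [7] concern schemes that solve each damped problem to optimality, or nearly so, before changing the damping.

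This paper asks how large $\eta$ can be if one improvement per step is to keep up with the damping. For systems with fewer inputs than states, the answer is exactly $1/2$. For $\eta\le1/2$, we prove termination from stabilizability, with no boundedness hypothesis. For each $\eta>1/2$, we give a counterexample, so the termination claim of [5] fails in general.

The threshold comes from two competing effects. A policy improvement halves an oversized gain, while a reduction of the damping can multiply the effective cost of a noisy input by $1/(1-\eta)$. When this factor exceeds $2$, a system with several inputs can sustain oversized gains indefinitely.

Section II states the problem. Section III gives the termination theorem and the counterexample. Section IV illustrates the mechanism, and Section V concludes. The longer proofs are in the Appendix.

*Notation.* Symmetric matrices are compared in the semidefinite order. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. Transposition is written $\top$; a superscript $T$ is always an exponent. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

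## II. Problem Formulation and Preliminaries

### A. Problem formulation

Let $w$ be a scalar Brownian motion, and consider
$$\mathrm dx=(Ax+Bu)\,\mathrm dt+(Cx+Du)\,\mathrm dw,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
For a gain $K$, put $A_K=A-BK$, $C_K=C-DK$ and
$$\mathcal L_KP=A_K^\top P+PA_K+C_K^\top PC_K .$$
Call $K$ *$s$-stabilizing* if the spectrum of $\mathcal L_K-s$ lies in the open left half-plane. For $s=0$ this is mean square stabilization.

We use two standard facts [8], [9]. A gain $K$ is $s$-stabilizing if and only if $(s-\mathcal L_K)P>0$ for some $P>0$. In that case $(s-\mathcal L_K)^{-1}$ preserves positive semidefiniteness and positive definiteness.

Fix weights $\Theta>0$ and $R>0$. Phase I of B-PI is the following iteration, in which the shift $s_i$ is the quantity $\gamma-\alpha_i$ of [5].

**Algorithm 1.** Take $K_0=0$ and $s_0>0$ such that $K_0$ is $s_0$-stabilizing. Write $W_i=\Theta+K_i^\top RK_i$. For $i=1,2,\dots$, perform the following steps until $s_i\le0$.

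1. Solve $(s_{i-1}-\mathcal L_{K_{i-1}})P_i=W_{i-1}$.
2. Set $\Upsilon_i=R+D^\top P_iD$ and $K_i=\Upsilon_i^{-1}(B^\top P_i+D^\top P_iC)$.
3. Set $\rho_i=\lambda_{\max}(P_i)$, $\delta_i=\eta\,\omega_i/\rho_i$ and $s_i=s_{i-1}-\delta_i$.

**Assumption 1.** System (1) is mean square stabilizable.

**Assumption 2.** Either (a) $\omega_i=\lambda_{\min}(W_i)$ and $m<n$, or (b) $\omega_i=\lambda_{\min}(\Theta)$.

*Remark 1.* Rule (a) is that of [5], and rule (b) is that of [6]. If $m<n$, then $K_i$ has a nontrivial kernel. Hence in both cases
$$\omega_iI\le W_i,\qquad \lambda_{\min}(\Theta)\le\omega_i\le\lambda_{\max}(\Theta). \tag{2}$$
We do not treat the rule of [5] when $m\ge n$.

**Problem 1.** Find all $\eta\in(0,1)$ for which Algorithm 1 stops whenever Assumptions 1 and 2 hold.

### B. One-step analysis

Let $\Delta_i=(K_i-K_{i-1})^\top\Upsilon_i(K_i-K_{i-1})$. Completing the square gives
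$$(s_{i-1}-\mathcal L_{K_i})P_i=W_i+\Delta_i. \tag{3}$$
Since $\delta_iP_i\le\eta W_i$, the gain $K_i$ is $s_i$-stabilizing, as shown in [5]. Thus the iteration is well defined, and its last gain is mean square stabilizing if it stops.

Put $G_i=(s_i-\mathcal L_{K_i})^{-1}$ and $E_i=G_i\Delta_i\ge0$. Then $P_{i+1}=G_iW_i$, and (3) yields
$$P_{i+1}=P_i-E_i+\delta_iG_iP_i. \tag{4}$$

**Lemma 1.** Under Assumption 2, with $\lambda=1/(1-\eta)$,
$$P_{i+1}\le(1+\eta\rho_{i+1}/\rho_i)P_i\le\lambda P_i .$$

*Proof:* By (2),
$$(s_{i-1}-\mathcal L_{K_i})P_{i+1}=W_i+\delta_iP_{i+1}\le(1+\eta\rho_{i+1}/\rho_i)W_i .$$
Comparison with (3) gives the first inequality. Taking norms gives $\rho_{i+1}\le\lambda\rho_i$, and $1+\eta\lambda=\lambda$. ∎

## III. Main Results

### A. Lemmas for a run that does not stop

If Algorithm 1 does not stop, then $\sum_i\delta_i\le s_0$. By (2),
$$\sum_i1/\rho_i<\infty. \tag{5}$$
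The first lemma shows that the value matrix can grow appreciably only when the gain is of the same order as $\rho_i$. The second shows that policy improvement tends to halve such a gain.

**Lemma 2.** Suppose that Assumptions 1 and 2 hold and that Algorithm 1 does not stop. Let $e_i=\operatorname{tr}E_i/\operatorname{tr}P_i$. There are constants $\kappa_0,\kappa_1>0$ such that $1+\|K_i\|\le\kappa_0\rho_i$ implies
$$P_{i+1}\le\Big(1+\frac{\kappa_1}{\rho_i}+\frac{e_i}4\Big)P_i-\frac12E_i .$$

**Lemma 3.** Under the same hypotheses, let $\Gamma_i=B^\top P_iB$ and $\mu_i=\lambda_{\max}(\Upsilon_i^{-1/2}\Upsilon_{i+1}\Upsilon_i^{-1/2})$. There is a constant $\kappa_2$ such that, for all $i$,
$$\Gamma_{i+1}\le\frac{\mu_i}2\Gamma_i+\kappa_2\rho_i^{3/4}\Upsilon_i .$$

Appendices A and B contain the proofs.

### B. Finite termination

**Theorem 1.** Let Assumptions 1 and 2 hold. Algorithm 1 stops after finitely many steps, with a mean square stabilizing gain, in each of the following cases:

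1. $0<\eta\le1/2$;
2. $D=0$ and $\eta\in(0,1)$;
3. $m=1$ and $\eta\in(0,1)$.

*Proof:* Suppose that it does not stop. Fix an integer $\ell\ge1$ and define
$$V_i=\log\operatorname{tr}P_i+\frac1{\ell m}\log\det\Upsilon_i+2\kappa_1\sum_{j\ge i}\frac1{\rho_j}.$$
By (5) and $\Upsilon_i\ge R$, we have $V_i\to\infty$. By Lemma 1, $V_{i+1}\le V_i+2\log\lambda$. If $1+\|K_i\|\le\kappa_0\rho_i$, Lemma 2 gives
$$V_{i+1}-V_i\le2\Big(\frac{\kappa_1}{\rho_i}+\frac{e_i}4\Big)-\frac{e_i}2-\frac{2\kappa_1}{\rho_i}=0 .$$

There are arbitrarily large $i$ with $V_{i+1}>\max_{j\le i}V_j$. Consider such an $i$. Then $1+\|K_i\|>\kappa_0\rho_i$, and for $i-\ell\le j\le i$,
$$\log\frac{\operatorname{tr}P_j}{\operatorname{tr}P_i}+\frac1{\ell m}\log\frac{\det\Upsilon_j}{\det\Upsilon_i}\le2\log\lambda .$$
Lemma 1 gives $P_i\le\lambda^\ell P_j$ and $\Upsilon_i\le\lambda^\ell\Upsilon_j$. So the two terms on the left are at least $-\ell\log\lambda$ and $-\log\lambda$, respectively, and each is bounded above. The eigenvalues of $\Upsilon_i^{-1}\Upsilon_j$ are therefore bounded below and have a bounded product. Hence
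$$\rho_j\le n\lambda^3\rho_i,\qquad \Upsilon_j\le\kappa(\ell)\Upsilon_i, \tag{6}$$
with $\kappa(\ell)$ independent of $i$.

Since $\|\Upsilon_i^{-1/2}D^\top P_i^{1/2}\|\le1$, the formula for $K_i$ gives
$$\|K_i\|\lesssim\sqrt{\rho_i}\,\big(1+\|\Upsilon_i^{-1/2}B^\top P_i^{1/2}\|\big).$$
For large $i$ there is thus a vector $u$ with $u^\top\Upsilon_iu=1$ and $u^\top\Gamma_iu\ge\kappa_3\rho_i$, where $\kappa_3>0$ does not depend on $\ell$.

Iterate Lemma 3 from $j$ to $i$ and evaluate at $u$. By (6), the error terms total $O(\rho_i^{3/4})$ for fixed $\ell$. Also $u^\top\Gamma_ju\le\|B\|^2\rho_j/\lambda_{\min}(R)$. For large $i$ we obtain
$$\kappa_4\le\frac{\rho_j}{\rho_i}\prod_{r=j}^{i-1}\frac{\mu_r}2,\qquad i-\ell\le j\le i, \tag{7}$$
with $\kappa_4>0$ independent of $\ell$. By (6), the product for $j=i-\ell$ is at least $\kappa_4/(n\lambda^3)$. In each case this is impossible for large $\ell$.

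1) Here $\lambda\le2$, and Lemma 1 gives $\mu_r\le1+\rho_{r+1}/(2\rho_r)\le2$. By (6) and (7), $\kappa_4\le\rho_j/\rho_i\le8n$ throughout the window. Choose $\ell_0$ with $(3/2)^{\ell_0}>8n/\kappa_4$. Any $\ell_0$ consecutive steps in the window include one with $\rho_{r+1}/\rho_r\le3/2$, and there $\mu_r/2\le7/8$. The product is at most $(7/8)^{\lfloor\ell/\ell_0\rfloor}$.

2) Here $\mu_r=1$, and the product is $2^{-\ell}$.

3) The product is $2^{-\ell}\Upsilon_i/\Upsilon_{i-\ell}$. We have $\Upsilon_{i-\ell}\ge R$, and the choice of $u$ gives $\Upsilon_i\le\|B\|^2/\kappa_3$. ∎

*Remark 2.* Case 3 covers the example of [5], which has two states, one input and $\eta=0.95$.

### C. Stalling above the threshold

**Theorem 2.** For every $\eta\in(1/2,1)$, there are a mean square stabilizable system (1) with $m<n$ and an admissible initial shift $s_0$ with the following property. For $\Theta=I$, $R=I$ and either rule in Assumption 2, the shifts of Algorithm 1 decrease to a positive limit, and no $K_i$ is mean square stabilizing.

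Theorems 1 and 2 show that the answer to Problem 1 is $(0,1/2]$. The detectability hypothesis of [5] plays no role in Phase I and holds if the output is the full state.

We first find a self-similar solution of a scalar recursion. We then realize this recursion as a limit of policy iteration, and finally pass from the limit to an exact run.

*1) A scalar recursion.* Fix $\eta_0\in(1/2,\min\{\eta,3/4\})$. From here on, except in Appendices A and B, let $\lambda=1/(1-\eta_0)\in(2,4)$. Choose $\beta$ and integers $L,N$ with
$$1<\beta<\lambda/2,\qquad\beta^L\ge\lambda,\qquad N\ge2L,\qquad\lambda^{N-L}>(2\beta)^N. \tag{8}$$
Let $T$ be a large integer and $\Lambda=\beta^{NT}$.

For $j=0,\dots,N-1$, consider sequences $a_j,k_j,g_j>0$ and $b_j\in\mathbb R$, indexed by $i\in\mathbb Z$. Define
$$p_j=\frac{b_j^2}{a_j},\qquad p=\lambda^{-T}+\sum_jp_j,$$
and, for $c>0$,
$$\underline r_c(i)=\frac{c\,p(i)}{c+p(i)},\qquad \bar r_c(i)=\frac{c^2p(i)+c\,p(i-1)^2}{(c+p(i-1))^2}.$$
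Thus $\underline r_c(i)$ is the minimum over $\alpha$ of $p(i)\alpha^2+c(1-\alpha)^2$. The number $\bar r_c(i)$ is the value of the same expression at the previous minimizer $\alpha=c/(c+p(i-1))$.

With $+$ denoting the next index, the recursion is
$$a_j^+=a_j-\eta_0\min_la_l+\iota_j,\qquad \iota_j=\frac1{a_jk_j^2(\bar r_{c_1}+\lambda^Tp_j)}, \tag{9}$$
$$k_j^+=\frac{k_j}2\,\frac{\bar r_{c_1}+\lambda^Tp_j}{\underline r_{c_1}+\lambda^Tp_j}, \tag{10}$$
$$g_j^+=\frac{g_j}2(1+\chi_j)\frac{\bar r_{c_2}}{\underline r_{c_2}},\qquad\chi_j=\frac1{a_jg_j^2\bar r_{c_2}}, \tag{11}$$
$$b_j^+=b_j\,\frac{1-\chi_j}{1+\chi_j}. \tag{12}$$

**Lemma 4.** For all large $T$, there are $c_1,c_2>0$ and a solution of (9)–(12) with
$$(a_j,k_j,g_j,b_j)(i+NT)=(\Lambda^{-1}a_j,\ \Lambda k_j,\ \Lambda^{1/2}g_j,\ \Lambda^{-1/2}b_j)(i). \tag{13}$$
At every $i$, the minimum in (9) is attained by exactly one index.

Appendix C contains the proof. Fix such a solution.

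*2) A system that realizes the recursion.* Let $m=4N$. Unit $j$ has scalar states $x_j,y_j,f_j$, a vector state $v_j\in\mathbb R^m$, and scalar inputs $u_j,u_j',\nu_j,\nu_j'$. Stack the states as $X=(x,v,y,f)$ and the inputs as $U$. The *core system* is
$$\begin{aligned}
\mathrm dx_j&=\epsilon f_j\,\mathrm dt+y_j\,\mathrm dw,&\qquad \mathrm df_j&=u_j\,\mathrm dt,\\
\mathrm dv_j&=Fv_j\,\mathrm dt+\epsilon D_jU\,\mathrm dw,&\mathrm dy_j&=\nu_j\,\mathrm dt .
\end{aligned} \tag{14}$$
Here $D_j$ is diagonal, with
$$|D_jU|^2=\lambda^Tu_j^2+\sum_l(u_l'^2+\nu_l'^2).$$
The matrix $F$ is lower triangular, with $-1/2$ on the diagonal and $-1$ below it. It is Hurwitz, and $F+F^\top=-\mathbf 1\mathbf 1^\top$.

Let $F^\top Y_0+Y_0F=-I$. The stage cost is $\mathcal W_0=|X|^2+U^\top R_0U$, where
$$U^\top R_0U=\sum_j\Big[\lambda^{-T}(u_j'^2+\nu_j'^2)+c_1(u_j-u_j')^2+c_2(\nu_j-\nu_j')^2-\epsilon^2U^\top D_jY_0D_jU\Big].$$
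Fix $\epsilon>0$ so small that $R_0>0$ and
$$\epsilon k_j(\bar r_{c_1}+\lambda^Tp_j)<1/\min_la_l\quad\text{for all }i,j. \tag{15}$$
By (13), these are finitely many conditions.

For a quadratic stage cost $\mathcal W(X,U)$, let $\mathcal H(X,U)$ be the Itô generator applied to $X^\top PX$, plus $\mathcal W-sX^\top PX$. A *step* from $(K,s)$ has three parts. It solves $\mathcal H(X,-KX)\equiv0$ for $P$, takes the gain that minimizes $\mathcal H$ over $U$, and subtracts $\eta_0/\lambda_{\max}(P)$ from $s$.

For $h>0$, let $S_h=\operatorname{diag}(I,I,hI,h^2I)$. The *coordinates of $(K,s)$ at scale $h$* are $(\hat K,\hat s)=(KS_h,s/h^2)$.

**Lemma 5.** There are points $\zeta^*(i)=(\hat K(i),\hat s(i))$, $0\le i\le NT$, with $\hat s(i)>0$, and a smooth map $\Phi$ defined near them, such that $\Phi(\zeta^*(i))=\zeta^*(i+1)$ for $i<NT$ and
$$\big(\hat K(NT)S_{\Lambda^{-1/2}},\ \Lambda\hat s(NT)\big)=\zeta^*(0). \tag{16}$$
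If $\mathcal W=\mathcal W_0+O(h)$, the following hold for small $h$, uniformly near these points.

1. The equation for $P$ has a unique solution, with $P>0$ and $\lambda_{\max}(P)\asymp h^{-2}$.
2. In coordinates at scale $h$, the step is $\Phi+O(h)$. It depends continuously on $(\hat K,\hat s,\mathcal W)$.
3. The closed-loop drift matrix has an eigenvalue of size $O(h^2)$.

Appendix D contains the proof.

*Remark 3.* The number $a_j$ is the stability margin of the slow state $x_j$. The large gain $k_j$ keeps its improvement $\iota_j$ small. The units take turns at having the smallest margin, for $T$ steps each. During a turn, the input cost $p$ grows by about $\lambda$ per step, and it collapses at the end. The policy then still avoids the inputs that have just become cheap. The resulting mismatch between $\bar r_c$ and $\underline r_c$ multiplies the gains by a factor of order up to $\lambda^T$, which outweighs $T$ halvings.

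*3) Proof of Theorem 2.* We first arrange for the run to start from the zero gain. Let $\theta=\eta_0/\eta<1$. Given a core gain $K^\circ$, take $\varrho>0$ so small that the quadratic form
$$\mathcal V=\mathcal W_0-\theta|X|^2-\varrho|U+K^\circ X|^2$$
is nonnegative. Identify $\mathcal V$ with its matrix and append to (14) the state
$$\mathrm dz=-\tfrac12z\,\mathrm dt+(\mathcal V/\theta)^{1/2}\begin{bmatrix}X\\U\end{bmatrix}\mathrm dw .$$
Regard $\tilde U=U+K^\circ X$ as the input, and use the weights $\Theta=\theta I$ and $R=\varrho I$. The zero gain for $\tilde U$ is the gain $K^\circ$ for $U$. Since $m<n$, both step rules give $\eta\omega_i=\eta_0$.

If the gain does not use $z$, the evaluation equation is solved by $\operatorname{diag}(P,\frac\theta{1+s}I)$, where $P$ is the core value matrix for the cost
$$\mathcal W_s=\mathcal W_0-\frac s{1+s}\mathcal V .$$
The next gain does not use $z$ either. Moreover $0\le\mathcal V\le\mathcal W_0$, so $\mathcal W_s=\mathcal W_0+O(s)$ uniformly in $K^\circ$ and $\varrho$. In the regime of Lemma 5, the largest eigenvalue belongs to $P$. Hence Algorithm 1 performs exactly the steps of that lemma.

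Next we choose $K^\circ$ and $s_0$. Let $h_r=h_0\Lambda^{-r/2}$ with $h_0$ small. Write the iterate at time $rNT$, in coordinates at scale $h_r$, as $\zeta^*(0)+\zeta_r$. In particular, $\zeta_0$ determines $(K^\circ,s_0)$. For each $h_0$, fix one $\varrho$ that works for all $|\zeta_0|\le1$. By Lemma 5 and (16), for small $\zeta_0$ and $\zeta_r$,
$$\zeta_{r+1}=M\zeta_r+\phi_r(\zeta_0,\zeta_r),\qquad|\phi_r|\le\kappa(|\zeta_r|^2+h_r). \tag{17}$$
Here $\phi_r$ is continuous, and the matrix $M$ and the constant $\kappa$ do not depend on $r$ or $h_0$.

We solve (17) by the Lyapunov–Perron method. Choose $\vartheta\in(\Lambda^{-1/2},1)$ that is not the modulus of an eigenvalue of $M$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\vartheta$. On the set of sequences with $|\zeta_r|\le h_0^{2/3}\vartheta^r$, define
$$(\mathcal T\zeta)_r=\sum_{j<r}M^{r-1-j}\Pi_-\phi_j-\sum_{j\ge r}M^{r-1-j}\Pi_+\phi_j ,$$
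where negative powers act on the range of $\Pi_+$. On this set $|\phi_j|\le2\kappa h_0\vartheta^j$, so $|(\mathcal T\zeta)_r|=O(h_0\vartheta^r)$. For small $h_0$, the map $\mathcal T$ therefore preserves the set. The set is convex and compact in the product topology, and $\mathcal T$ is continuous because each series converges uniformly. The Schauder–Tychonoff theorem gives a fixed point, which solves (17).

This is an infinite run with $s_i>0$ and $s_i\to0$. Its initialization is admissible, since the first evaluation equation has a positive definite solution.

It remains to move the limit away from zero. Consider the feedback
$$u_j=-x_j-f_j,\qquad \nu_j=-y_j,\qquad u_j'=\nu_j'=0 .$$
With the states grouped as $y$, $(x,f)$, $v$, $z$, the drift is block diagonal and Hurwitz, and the diffusion is strictly block triangular. Such a cascade is mean square stable. This remains true after adding $\frac{\bar s}2I$ to the drift, for some $\bar s>0$ that depends only on $\epsilon$.

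Replace $A$ by $A+\frac{\bar s}2I$ and $s_0$ by $s_0+\bar s$. The new system is stabilizable. The matrices $P_i$ and $K_i$ are unchanged, and the shifts now decrease to $\bar s$. By Lemma 5, every closed-loop drift has an eigenvalue $\bar s/2+O(h_0^2)$. For small $h_0$, no $K_i$ is stabilizing.

Finally, multiply both weights by $1/\theta$ and rescale the input. This gives $\Theta=I$ and $R=I$ without changing the shifts or the closed loops. ∎

## IV. Illustrative Example

The growth of the gains can be checked by hand in a simplified model. Take $\dot f=u$ with cost $p\,u'^2+(u-u')^2$, and prescribe $p$ at each iteration. As in (10), each improvement multiplies the gain by $\bar r_1/(2\underline r_1)$. For constant $p$ the multiplier is $1/2$, as is usual for Newton's method on a quadratic equation. If $p$ alternates between $1/3$ and $3$, the multiplier is $7/6$ at every step, and the gain diverges. In Theorem 2, the iteration itself generates the oscillation of $p$.

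For $\eta=0.95$, the choices $\eta_0=5/7$, $\beta=1.3$, $L=5$ and $N=22$ satisfy (8). The resulting system has $88$ inputs and $4092$ states. These dimensions have not been optimized. Some coefficients come from fixed-point theorems, and we do not claim that the stall persists when they are perturbed.

## V. Conclusion

For mean square stabilizable systems with fewer inputs than states, Phase I of B-PI is guaranteed to stop exactly when $\eta\le1/2$. In this class, a larger step can fail only if the noise depends on the input and there are at least two inputs. With $\lambda_{\min}(\Theta)$ in the step rule, these conclusions hold for any number of inputs. The rule of [5] with $m\ge n$ remains open, as does the threshold in a fixed dimension.

## Appendix

### A. Proof of Lemma 2

Let $K_*$ be mean square stabilizing, let $W_*=\Theta+K_*^\top RK_*$, and let $P_*>0$ solve $-\mathcal L_{K_*}P_*=W_*+2I$. We drop the index $i$ where possible.

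The definition of $K$ gives $B^\top P+D^\top PC_K=RK$. Together with (3), this implies
$$A_{K_*}^\top P+PA_K+C_{K_*}^\top PC_K+\Theta+K_*^\top RK=s_{i-1}P-\Delta. \tag{18}$$
Put $S=PP_*^{-1}P$, a choice suggested by the known convexity of stabilization conditions in $P^{-1}$ [8]. For $x\in\mathbb R^n$, let $y=P_*^{-1}Px$, so that $Px=P_*y$ and $Py=Sx$. Multiply (18) by $2y^\top$ on the left and by $x$ on the right, and use
$$\begin{aligned}
2y^\top C_{K_*}^\top PC_Kx&\le y^\top C_{K_*}^\top P_*C_{K_*}y+x^\top C_K^\top SC_Kx,\\
2y^\top(\Theta+K_*^\top RK)x&\le y^\top W_*y+x^\top Wx,\\
2y^\top\Delta x&\le|y|^2+\|\Delta\|\,x^\top\Delta x .
\end{aligned}$$
The result is
$$x^\top\big[(2s_{i-1}-\mathcal L_K)S\big]x+|y|^2\le x^\top(W+\|\Delta\|\Delta)x .$$
We have $2s_{i-1}\ge s_i$ and $|y|\ge|Px|/\|P_*\|$. Applying $G$ and discarding $S\ge0$ gives
$$G(P^2)\le\|P_*\|^2\big(P_{i+1}+\|\Delta\|E\big). \tag{19}$$

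Now use $\delta P\le\varepsilon P^2+\frac{\delta^2}{4\varepsilon}I$ with $\varepsilon^{-1}=2\|P_*\|^2(\rho+\|\Delta\|)$. We have $G(I)\le P_{i+1}/\lambda_{\min}(\Theta)$, $P_{i+1}\le\lambda P$ and $\delta=O(1/\rho)$. Hence (4) and (19) give, for some constant $\kappa_1$,
$$P_{i+1}\le\Big(1+\kappa_1\frac{\rho+\|\Delta\|}{\rho^2}\Big)P-\frac12E .$$
Since $E\ge0$,
$$0\le\Delta=(s_i-\mathcal L_K)E\le s_iE-A_K^\top E-EA_K .$$
Therefore $\|\Delta\|\lesssim(1+\|K\|)\rho\,e_i$. If $1+\|K\|\le\kappa_0\rho$ with $\kappa_0$ small enough, then $\kappa_1\|\Delta\|/\rho^2\le e_i/4$. ∎

### B. Proof of Lemma 3

By (5), $\rho_i$ is bounded away from zero. The equation for $P_{i+1}$ reads
$$K_i^\top B^\top P_{i+1}+P_{i+1}BK_i=K_i^\top\Upsilon_{i+1}K_i-K_i^\top D^\top P_{i+1}C-C^\top P_{i+1}DK_i+O(\rho_i).$$
Let $Q=\Upsilon_i^{-1/2}$, which is bounded, and put $\hat\Gamma=Q\Gamma_iQ$ and $\hat\Gamma_+=Q\Gamma_{i+1}Q$. Both are $O(\rho_i)$.

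Since $\|QD^\top P_i^{1/2}\|\le1$ and $P_{i+1}\le\lambda P_i$, the matrices $QD^\top P_i$ and $QD^\top P_{i+1}$ are $O(\sqrt{\rho_i})$. In particular, $K_iBQ=Q(\hat\Gamma+O(\sqrt{\rho_i}))$.

Multiply the equation by $QB^\top$ on the left and by $BQ$ on the right, and use $Q\Upsilon_{i+1}Q\le\mu_iI\le\lambda I$. For $Z=\hat\Gamma_+-\frac{\mu_i}2\hat\Gamma$ we obtain
$$\hat\Gamma Z+Z\hat\Gamma\le O(\rho_i^{3/2})I,\qquad Z\le\lambda\hat\Gamma .$$
If $Zv=zv$ with $|v|=1$ and $z>0$, then $2z^2/\lambda\le2z\,v^\top\hat\Gamma v=O(\rho_i^{3/2})$. Thus $Z\le O(\rho_i^{3/4})I$. ∎

### C. Proof of Lemma 4

We construct sequences $(a,k,g,b)$ satisfying (13) and set
$$(a_j,k_j,g_j,b_j)(i)=(\beta^{-jT}a,\ \beta^{jT}k,\ \beta^{jT/2}g,\ \beta^{-jT/2}b)(i-jT).$$
Then $p$ is $T$-periodic. The recursion is invariant under this scaling, so it suffices to verify it for $j=0$ over one period.

Write the indices $-NT<i\le0$ as $i=-qT-t$, with $0\le q<N$ and $0\le t<T$. Put $J=(\lambda/\beta)^T$. The unknowns are $c_1,c_2\in[\lambda^{-T},1]$ and a point of the compact convex set $\Omega$ defined by
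$$\begin{gathered}
0\le\iota(i)\le T^{-2}\quad(q=0,\ t\ge1),\qquad 0\le\iota(i)\le T\beta^{qT}\quad(q\ge1),\\
2\le\chi(0)\le4,\qquad\chi(i)\ge0\quad(i\le-2),\qquad\sum_{i\le-2}\chi(i)\le\tfrac13 .
\end{gathered}$$
From these unknowns we build the sequences and then recompute $\iota$ and $\chi$. All estimates are uniform in the unknowns as $T\to\infty$, with constants depending only on $\lambda,\beta,N$.

*Step 1: the sequence $a$.* Set $a(0)=1$ and $a(i)=\lambda(a(i+1)-\iota(i))$ for $-T<i<0$. Then $a(-t)=\lambda^t(1+O(T^{-2}))$. Define $\underline a(-qT-t)=\beta^{qT}a(-t)$, and for $q\ge1$ set
$$a(i)=a(i+1)+\eta_0\underline a(i)-\iota(i).$$
Summation gives $a(-qT)\asymp J\beta^{qT}$, since the $\iota$ terms contribute only $O(T^2\beta^{qT})$. For $t\ge1$,
$$(a-\underline a)(i)=(a-\underline a)(i+1)-\iota(i)+\beta^{qT}\iota(-t).$$
Hence
$$a(i)-\underline a(i)\asymp J\beta^{qT}\qquad(q\ge1). \tag{20}$$
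Extend $a$ by (13). By (20), $\min_la_l=\underline a$, and the minimizer is unique.

Also $a(1)=a(1-NT)/\Lambda\asymp J$. Define $\iota(0)=a(1)-1/\lambda\asymp J$. The first equation of (9) now holds over a period.

*Step 2: the sequence $b$.* Set $b(1-NT)=1$ and apply (12). The factors for $i\le-2$ have product in $[1/3,1]$, and the factor for $i=0$ lies in $[-3/5,-1/3]$. There is thus a unique $\chi(-1)$ for which $b(1)=\Lambda^{-1/2}$, and $\chi(-1)=1+o(1)$. We have $b(i)^2\asymp1$ for $-NT<i<0$, and $b(0)^2\asymp\Lambda^{-1}\le\lambda^{-2T}$.

Extend $b$ by (13) and $\chi$ periodically. Step 1 then gives
$$p(-t)\asymp\lambda^{-t}\ \ (1\le t\le T),\qquad \lambda^Tp_0(-qT)\asymp\beta^{-(q-1)T}\ \ (1\le q<N), \tag{21}$$
and $\lambda^Tp_0(0)\lesssim\lambda^{-T}$.

*Step 3: the ratios $\bar r_c/\underline r_c$.* Let $c\in[\lambda^{-T},1]$. With $\alpha=c/(c+p(i-1))$ and $\tau=p(i)/p(i-1)$,
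$$\bar r_c(i)/\underline r_c(i)=1+\alpha(1-\alpha)(\tau+\tau^{-1}-2).$$
For $1\le t<T$, (21) gives $\tau\asymp1$ and $\alpha(1-\alpha)\lesssim\min\{c\lambda^t,(c\lambda^t)^{-1}\}$. The latter terms have a bounded sum. So the product of the ratios over any set of indices with $t\ne0$ in one period lies between $1$ and a constant. This remains true after adding $\lambda^Tp_0$ to each numerator and denominator. Moreover,
$$\bar r_c(0)\asymp c,\qquad\underline r_c(0)\asymp\lambda^{-T},\qquad\bar r_c(-t)\gtrsim c\lambda^{-t}\ \ (0\le t<T). \tag{22}$$

*Step 4: the sequence $k$.* Define $k(0)$ by the formula for $\iota(0)$ in (9), so that $k(0)^2\asymp1/(Jc_1)$. Define $k$ on $[-NT,0]$ by (10). By (21) and (22),
$$k(-qT-t)\asymp\frac{2^{qT+t}k(0)}{\Xi_1\cdots\Xi_q},\qquad \Xi_q=\frac{c_1+\beta^{-(q-1)T}}{\lambda^{-T}+\beta^{-(q-1)T}} .$$
This also holds for $(q,t)=(N,0)$, because $\lambda^Tp_0(-NT)$ and $\beta^{-(N-1)T}$ are both $O(\lambda^{-T})$. Put
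$$B_1=\log\frac{k(0)}{\Lambda k(-NT)}=\log\frac{\Xi_1\cdots\Xi_N}{(2\beta)^{NT}}+O(1).$$
If $c_1=\lambda^{-T}$, then all $\Xi_q=1$ and $B_1<0$. If $c_1=1$, then $\Xi_q\ge\lambda^T/2$ for $q>L$, and $B_1>0$ by (8).

Suppose that $B_1=0$. Since $\Xi_q$ is nondecreasing in $q$, we have $\Xi_1\cdots\Xi_q\lesssim(2\beta)^{qT}$. Hence
$$k(i)^2\gtrsim4^t\beta^{-2qT}/(Jc_1).$$
Let $\iota'$ be given by the formula in (9). For $q\ge1$, (20) and (22) give $\iota'(i)\lesssim\beta^{qT}(\lambda/4)^t\le\beta^{qT}$. For $q=0$ and $t\ge1$, we have $ap_0=b^2\asymp1$, so $\iota'(i)\lesssim J\lambda^{-T}=\beta^{-T}$. Thus $\iota'$ satisfies the bounds defining $\Omega$.

*Step 5: the sequence $g$.* Define $g(-1)$ by the formula for $\chi(-1)$ in (11), and define $g$ on $[-NT,0]$ by the first equation of (11). The product of the factors $1+\chi$ over a period is bounded. Hence $g(0)^2\asymp1/c_2$ and
$$g(-qT-t)\asymp2^{qT+t}(c_2\lambda^T)^{-q}g(0),$$
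again including $(q,t)=(N,0)$. Put
$$B_2=\log\frac{g(0)}{\Lambda^{1/2}g(-NT)}=N\log\frac{c_2\lambda^T}{(2\sqrt\beta)^T}+O(1).$$
This is negative at $c_2=\lambda^{-T}$ and positive at $c_2=1$.

Suppose that $B_2=0$. Then $c_2\asymp(2\sqrt\beta/\lambda)^T=o(1)$ and $g(i)^2\asymp4^t\beta^{-qT}/c_2$. Let $\chi'$ be given by the formula in (11). By Step 1 and (22),
$$\chi'(i)\lesssim4^{-t}\ \ (q=0),\qquad\chi'(i)\lesssim1/J\ \ (q\ge1). \tag{23}$$
For each fixed $t\ge1$, the numbers $\bar r_{c_2}(-t)$, $\underline r_{c_2}(-t)$ and $\bar r_{c_2}(1-t)$ are all $c_2(1+o(1))$. Therefore
$$\frac{\chi'(1-t)}{\chi'(-t)}=\frac{4\lambda+o(1)}{(1+\chi(-t))^2}.$$
Since $\chi'(-1)=\chi(-1)=1+o(1)$, we get $\chi'(0)=\lambda+o(1)\in[2,4]$. For fixed $t\ge2$, the bounds $\chi\le1/3$ and $\lambda>2$ give $\chi'(-t)\le(2/9)^{t-1}+o(1)$. Using (23) for the tail,
$$\sum_{i\le-2}\chi'(i)\le\tfrac27+o(1)<\tfrac13 .$$

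*Step 6: the fixed point.* Map $(\iota,\chi)$ to the nearest point of $\Omega$ to $(\iota',\chi')$. For $r=1,2$, map $c_r$ to the nearest point of $[\lambda^{-T},1]$ to $c_re^{-B_r}$. This map is continuous, so it has a fixed point by Brouwer's theorem.

The signs at the endpoints force $B_1=B_2=0$ at this point. Steps 4 and 5 then give $(\iota',\chi')\in\Omega$, so $\iota'=\iota$ and $\chi'=\chi$. Since $B_1=B_2=0$, the sequences $k$ and $g$ extend consistently by (13). All of (9)–(12) hold. ∎

### D. Proof of Lemma 5

We use a multiple-time-scale scaling of the kind standard in singular perturbation theory [10]. Write $X=S_h\xi$. In this proof, $x,v,y,f$ denote the blocks of $\xi$. Let $(d_x,d_v,d_y,d_f)=(h^{-2},1,h,h^2)$, and parametrize $P$ by a symmetric matrix $Y$ through
$$(S_hPS_h)_{ab}=\min\{d_a,d_b\}\,Y_{ab},\qquad a,b\in\{x,v,y,f\}. \tag{24}$$
The drift of $\xi$ is $\operatorname{diag}(d_a)^{-1}(\epsilon f,(Fv_j)_j,\nu,u)$. Its diffusion is $(hy,\epsilon\mathcal DU,0,0)$, where $\mathcal D$ stacks the $D_j$. Substitution gives $\mathcal H=\mathcal H_0+O(h)$, coefficientwise as an affine function of $Y$, where
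$$\begin{aligned}
\mathcal H_0={}&2\sum_j\big(\epsilon\pi_{x_j}f_j+\pi_{v_j}^\top Fv_j+\pi_{y_j}\nu_j+\pi_{f_j}u_j\big)-\hat s\,x^\top Y_{xx}x+y^\top Y_{xx}y\\
&+|x|^2+|v|^2+U^\top(R_0+\epsilon^2\mathcal D^\top Y_{vv}\mathcal D)U .
\end{aligned}$$
Here $\pi$ is the block lower triangular part of $Y$, including the diagonal blocks, applied to $\xi$. Also,
$$h^2P=\operatorname{diag}(Y_{xx},0,0,Y_{ff})+O(h). \tag{25}$$
Define $\Phi$ as the step obtained by omitting these $O(h)$ terms.

*The reference points.* Let $\hat s(i)=\eta_0\sum_{r\ge i}\min_la_l(r)$, which converges by (13). At index $i$, put
$$\tilde f_j=f_j+\frac{a_j-\hat s}{2\epsilon}x_j,\qquad\sigma_j=\frac{b_j}\epsilon\mathbf 1^\top v_j,\qquad\tilde y_j=y_j-\sigma_j .$$
Let $\hat K(i)$ be the feedback
$$u_j=-2\epsilon k_j\tilde f_j,\quad\nu_j=-g_j\tilde y_j,\quad u_j'=\frac{c_1u_j}{c_1+p(i-1)},\quad\nu_j'=\frac{c_2\nu_j}{c_2+p(i-1)} .$$
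Equation (16) follows from (13).

*Evaluation.* Abbreviate $r_j=\bar r_{c_1}+\lambda^Tp_j$. Let $Y$ be the symmetric matrix determined by
$$\begin{aligned}
\pi_{x_j}&=\frac{x_j}{a_j},&\pi_{f_j}&=\epsilon k_jr_j\tilde f_j+\frac{x_j}{2a_jk_j},\\
\pi_{v_j}&=\Big(Y_0+\frac{p_j}{\epsilon^2}I\Big)v_j,\qquad&\pi_{y_j}&=\frac{g_j\bar r_{c_2}(1+\chi_j)}2\tilde y_j+\frac{\sigma_j}{a_jg_j}.
\end{aligned}$$
The term of $\mathcal H_0$ that is quadratic in $U$ becomes
$$\sum_j\big[\lambda^Tp_ju_j^2+p\,u_j'^2+c_1(u_j-u_j')^2+p\,\nu_j'^2+c_2(\nu_j-\nu_j')^2\big]. \tag{26}$$
Under $\hat K(i)$, it equals $\sum_j(r_ju_j^2+\bar r_{c_2}\nu_j^2)$. The remaining terms of unit $j$ are
$$\begin{aligned}
2\epsilon\pi_{x_j}f_j-\hat sx_j^2/a_j+x_j^2&=2\epsilon x_j\tilde f_j/a_j,\\
2\pi_{f_j}u_j&=-r_ju_j^2-2\epsilon x_j\tilde f_j/a_j,\\
2\pi_{v_j}^\top Fv_j+|v_j|^2+y_j^2/a_j&=(\tilde y_j^2+2\tilde y_j\sigma_j)/a_j,\\
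2\pi_{y_j}\nu_j&=-\bar r_{c_2}\nu_j^2-(\tilde y_j^2+2\tilde y_j\sigma_j)/a_j .
\end{aligned}$$
The total is zero, so $Y$ solves the limiting evaluation equation.

*Uniqueness.* Consider a solution $Y$ of the homogeneous equation, in the coordinates $(x,v,\tilde y,\tilde f)$.

- On $v=\tilde y=\tilde f=0$, the equation gives $(a_j+a_l)(Y_{xx})_{jl}=0$. Hence $Y_{xx}=0$.
- On $\tilde y=\tilde f=0$, it then gives $\sum_j\pi_{v_j}^\top Fv_j\equiv0$. Since $F$ is Hurwitz, $\pi_v=0$.
- On $\tilde f=0$, it gives $\sum_jg_j\tilde y_j\pi_{y_j}\equiv0$. Since $g_j>0$ and $Y_{yy}$ is symmetric, $\pi_y=0$.
- What remains is $\sum_jk_j\tilde f_j\pi_{f_j}\equiv0$, which gives $\pi_f=0$ in the same way.

The limiting linear equation is therefore nonsingular on the space of all symmetric matrices.

*Improvement and shift.* The form (26) is positive definite. Minimizing $\mathcal H_0$ over $U$ gives
$$u_j'=\frac{c_1u_j}{c_1+p},\quad\nu_j'=\frac{c_2\nu_j}{c_2+p},\quad u_j=-\frac{\pi_{f_j}}{\underline r_{c_1}+\lambda^Tp_j},\quad\nu_j=-\frac{\pi_{y_j}}{\underline r_{c_2}} .$$
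By (9)–(12), this is $\hat K(i+1)$. By (15) and Lemma 4, the largest eigenvalue of $\operatorname{diag}(Y_{xx},Y_{ff})$ is simple and equals $1/\min_la_l$. So the new shift is $\hat s(i+1)$.

Nonsingularity of the evaluation equation, positivity of (26) and simplicity of this eigenvalue show that $\Phi$ is smooth near each reference point. Together with (25) and the Lipschitz continuity of $\lambda_{\max}$, they give statement 2, the uniqueness of $P$, and $\lambda_{\max}(P)\asymp h^{-2}$.

By (24), $P$ is congruent to $\operatorname{diag}(Y_{xx},Y_{vv},Y_{yy},Y_{ff})+O(\sqrt h)$. The four blocks are positive definite at the reference points. Hence $P>0$, which completes statement 1.

For statement 3, write the closed-loop drift of $\xi$ as $\operatorname{diag}(d_a)^{-1}\hat A$. The number $h^2\mu$ is an eigenvalue exactly when
$$\det\big(\hat A-\mu\operatorname{diag}(I,h^2I,h^3I,h^4I)\big)=0 .$$
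At a reference point and $h=0$, this polynomial is a nonzero multiple of $\prod_j(2\mu+a_j-\hat s)$. By Rouché's theorem, it has a bounded root for all nearby data. ∎
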